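# Candidate Control in Greedy Participatory Budgeting with Round Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study control by adding or deleting projects under the participatory budgeting rules GreedyAV and GreedyCost with a fixed tie-breaking order. These problems are NP-hard, but the known reductions use costs in which digits of very different magnitudes all matter. We ask whether the hardness persists when the costs are round numbers, and we show that it does not. If every cost has at most $d$ significant decimal digits, then constructive and destructive control can be solved, and the solutions counted, in time $10^d\cdot|\mathcal I|^{O(1)}$. The magnitudes of the costs, the number of distinct costs, and the budget are unrestricted. The weighted problems can be solved in time $100^d\cdot|\mathcal I|^{O(1)}$.

We add three lower bounds. The base $10$ is optimal under the Strong Exponential Time Hypothesis. With two nonzero digits per cost, in arbitrary positions, the problems are NP-complete. Finally, even when all costs are powers of two, the successful control actions may require ordered decision diagrams of size $2^{\Omega(\sqrt m)}$, where $m$ is the number of projects.

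## 1 Introduction

In *candidate control*, the organizer of an election adds or deletes a few candidates to make a distinguished candidate win [3] or lose [10]. Faliszewski *et al.* [8] brought this question to *participatory budgeting* (PB), where candidates are projects with costs and the winners must fit into a budget. They use control to measure how close a project came to being funded. Their measures include the least number of competitors whose deletion gets it funded, the least total cost of such competitors, and its chance of being funded after random deletions.

We consider two rules, GreedyAV and GreedyCost [14]. Both go through the projects in an order determined by the election and fund each project that is still affordable. Control under these rules is NP-complete, although it is polynomial-time solvable for costs encoded in unary [8]. Schierreich and Sornat [12] showed that control by deletion is W[1]-hard in the number of deletions and NP-hard to approximate within $m^{1-\epsilon}$. They also gave algorithms for elections with few distinct costs. One of their reasons for this restriction is that proposers tend to ask for round amounts.

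We ask whether *roundness itself* makes control tractable. A city that prices a bench at 2,500, a playground at 180,000, and a bridge at 12,000,000 uses two significant digits throughout. Such a convention bounds neither the number of distinct costs nor their size relative to a common unit. Hence none of the above algorithms runs in polynomial time on all such elections. To our knowledge, the question has not been considered even for costs that are powers of two.

### 1.1 Our Contribution

Let $b_1\ge\dots\ge b_m$ be the costs. We define the *precision* of an election as
$$M=\max_{k\in[m]}\ \frac{b_k}{\gcd(b_1,\dots,b_k)}.$$
Costs with at most $d$ significant digits have $M<10^d$, and powers of two have $M=1$. Our main result is that, under both rules, constructive and destructive control by adding or deleting projects can be solved in time $M\cdot|\mathcal I|^{O(1)}$. The largest cost in the pseudo-polynomial bound of [8] can thus be replaced by the precision. Within the same time we count the solutions of each size, so the probabilistic measures of [8] can be computed exactly.

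The algorithm is in fact governed by a parameter $K\le M$, the *local density* of the subset sums. In time $K^2\cdot|\mathcal I|^{O(1)}$ it also handles control actions with binary-encoded weights. This version tolerates a few arbitrary costs, as well as prices such as 99,999. Table 1 gives an overview.

| Restriction on the costs | Complexity of control |
|---|---|
| Divisibility chain, or one nonzero decimal digit | polynomial |
| At most $d$ significant digits | $10^d\cdot\mathrm{poly}$; not $(10-\epsilon)^d\cdot\mathrm{poly}$ under SETH |
| All but $j$ projects have at most $d$ significant digits | $4^j\,100^d\cdot\mathrm{poly}$ |
| Within $\Delta$ of numbers with at most $d$ significant digits | $(\Delta+1)^2\,100^d\cdot\mathrm{poly}$ |
| At most two nonzero decimal digits | NP-complete |

*Table 1. Results for both rules and all four unweighted control problems. The upper bounds also hold for counting.*

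The difficulty is a conflict between two orders. Roundness is naturally exploited by handling projects from the most to the least expensive. The rule handles them in an unrelated order and makes a separate comparison at each one. We show that no choice of order resolves the conflict: a dynamic program that decides projects one at a time in a fixed order, merging only equivalent partial decisions, can need $2^{\Omega(\sqrt m)}$ states even for $M=1$. Our algorithm instead cuts the execution of the rule at the comparisons that cheaper projects could still overturn, and it treats the resulting pieces independently.

### 1.2 Related Work

The closest works are [8] and [12]. Apart from enumeration in the number of projects or control actions, their positive results cover unary costs [8] and few distinct costs [12]. For $c$ distinct costs, control by deletion is in XP. It is fixed-parameter tractable when $c$ is combined with the number of deleted or retained projects or, under a condition on tie-breaking, with the number of voters. Precision is incomparable with $c$: distinct powers of two have $M=1$ and $c=m$, whereas two large consecutive integers have $c=2$ and large $M$. Other forms of interference in PB include changing costs or the budget [4] and changing votes [5].

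Divisible item sizes are a classical source of tractability, for example in bin packing [7] and knapsack [15]. A single linear inequality whose coefficients are powers of two has a small ordered binary decision diagram (OBDD) [2], and this extends to mixed-radix coefficients [11]. From this literature we take the idea that, once the large items are decided, only sums near the threshold need to be remembered. A greedy rule tests $m$ interdependent inequalities, and Theorem 5 shows that the OBDD bound does not carry over. The new ingredient is the decomposition in Lemma 2.

Our reductions use the guard-project layout of [8,12], and the OBDD lower bound uses the standard method of counting subfunctions [6].

## 2 Preliminaries

We write $[i]=\{1,\dots,i\}$, and $|\mathcal I|$ denotes the length of an instance whose numbers are encoded in binary.

**Participatory Budgeting.** An election consists of projects with positive integer costs, voters with approval ballots, and an integer budget $B\ge0$. The *score* of a project is the number of voters who approve it. GreedyAV orders the projects by non-increasing score, and GreedyCost by non-increasing ratio of score to cost. Ties follow an arbitrary fixed order. When its turn comes, a project is *funded* if its cost is at most the remaining budget, and it is *rejected* otherwise.

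**Control Problems.** We are given an election, a project $p$, and an integer $r$. In CCDC we may delete at most $r$ projects other than $p$, and we want $p$ to be funded. In CCAC we may instead add at most $r$ projects from a given set $Q$ of *spoilers*. DCDC and DCAC are the corresponding problems in which we want $p$ to be rejected. We call these *the four control problems*. In their weighted versions, each project has a nonnegative integer weight, and $r$ bounds the total weight of the deleted or added projects.

Under both rules, the relative order of two projects does not depend on which other projects are present. We therefore number all projects, including spoilers, as $1,\dots,m$ in the order of the rule. We call these numbers *positions* and write $a_v$ for the cost at position $v$.

**Precision and Local Density.** List the positions as $u_1,\dots,u_m$ by non-increasing cost. Put $b_k=a_{u_k}$, $T_k=\{u_1,\dots,u_k\}$, $T_0=\emptyset$, and $g_k=\gcd(b_1,\dots,b_k)$, so that $M=\max_k b_k/g_k$.

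The *local density* $K$ is the maximum, over $k\in[m]$ and integers $y$, of the number of integers in $[y,y+b_k)$ that are the total cost of some subset of $T_k$. A positive integer has *at most $d$ significant digits* if it equals $\mu\cdot10^e$ for integers $1\le\mu<10^d$ and $e\ge0$.

**Observation 1.** *We have $K\le M\le b_1$, and $M=1$ if the costs form a divisibility chain. Moreover:*

1. *If all costs have at most $d$ significant digits, then $M<10^d$.*
2. *If the costs of all but $j$ projects have at most $d$ significant digits, then $K\le2^j10^d$.*
3. *If every cost is within $\Delta$ of a number with at most $d$ significant digits, then $K\le2(2m\Delta+1)10^d$.*

*Proof.* Subset sums of $T_k$ are multiples of $g_k$, so $K\le M\le b_1$. In a divisibility chain, $g_k=b_k$.

For (1), take a cost $\mu10^e$ in $T_k$ with the smallest exponent. Then $10^e$ divides $g_k$, and $b_k\le\mu10^e$, so $b_k/g_k\le\mu$. For (2), fix a subset of the exceptional projects in one of at most $2^j$ ways, and apply the same argument to the other projects of $T_k$.

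For (3), the bound is trivial if $b_k\le2\Delta$. Otherwise, the round approximations of the costs in $T_k$ exceed $b_k/2$, so they are all multiples of some $10^e>b_k/(2\cdot10^d)$. Every subset sum is a multiple of $10^e$ plus an integer of absolute value at most $m\Delta$. Each such integer accounts for at most $2\cdot10^d$ sums in $[y,y+b_k)$. ∎

**Scenarios.** A *scenario* labels each position by $\mathsf F$ (funded), $\mathsf R$ (rejected), or $\mathsf A$ (absent), so that the rule, run without the absent projects, funds exactly those labeled $\mathsf F$. Every set of absent projects determines exactly one scenario.

**Observation 2.** *Given a labeling of $[m]$ by $\mathsf F,\mathsf R,\mathsf A$, let $z_v$ be $B$ minus the cost of the $\mathsf F$-labeled positions before $v$. The labeling is a scenario if and only if $z_{m+1}\ge0$ and $z_v<a_v$ for every $v$ labeled $\mathsf R$.*

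*Proof.* Necessity is clear. Conversely, $z_{m+1}\ge0$ implies $z_v\ge a_v$ for every $v$ labeled $\mathsf F$. By induction on $v$, the rule reaches $v$ with budget $z_v$ and follows the label. ∎

## 3 Parameterized Algorithms

We treat all variants of control at once. Give each label at each position a weight $w_v(\mathsf F)$, $w_v(\mathsf R)$, or $w_v(\mathsf A)$ from a commutative semiring. The weight of a labeling is the product of the weights of its labels. Let $Z$ be the sum of the weights of all scenarios.

**Theorem 1.** *For GreedyAV and GreedyCost, $Z$ can be computed with $O(m^7K^2)$ semiring operations and $K^2\cdot|\mathcal I|^{O(1)}$ additional time. The value of $K$ need not be known.*

*Proof.* The algorithm works in levels $k=0,\dots,m$. At level $k$, only projects in $T_k$ may spend money. Every other project is either declared rejected or given a placeholder $*$, which a later level turns into $\mathsf F$ or $\mathsf A$. We absorb the postponed spending, together with some rounding, in the margin
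$$W_k=2(b_{k+1}+\dots+b_m).$$
Thus $W_m=0$, $W_{k-1}=W_k+2b_k$, and $2b_k\le W_{k-1}\le2mb_k$.

**Checks.** We add a position $m+1$, which always carries the label $\mathsf{End}$. The labels $*$ and $\mathsf{End}$ have weight $1$. A position labeled $\mathsf R$ or $\mathsf{End}$ is a *check*. For a position $v$ and an integer $z$, we classify the pair $(v,z)$ as follows.

| Position | $k$-admissible if | $k$-safe if |
|---|---|---|
| $v\in T_k$ | $0\le z<a_v+W_k$ | $0\le z<a_v$ |
| $v\in[m]\setminus T_k$ | $0\le z<a_v+W_k$ | never |
| $v=m+1$ | $z\ge0$ | $z\ge W_k$ |

A pair is *$k$-open* if it is $k$-admissible but not $k$-safe. Informally, a safe check is settled, while an open check must be examined again at the next level.

**Lemma 1.** *Let $k\in[m]$ and $0\le z\le z'<z+2b_k$.*

1. *If $(v,z)$ is $k$-admissible, then $(v,z')$ is $(k-1)$-admissible.*
2. *If $(v,z')$ is $(k-1)$-safe, then $(v,z)$ is $k$-safe. For $v=m+1$, this holds without assuming $z\ge0$.*

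*Proof.* For (1), we have $z'\ge0$, and if $v\le m$, then $z'<a_v+W_k+2b_k=a_v+W_{k-1}$. For (2) with $v\le m$, we have $v\in T_{k-1}\subseteq T_k$ and $0\le z\le z'<a_v$. For $v=m+1$, we have $z>W_{k-1}-2b_k=W_k$. ∎

**Runs.** Let $0\le s<t\le m+1$, and let $x$ be an integer. A *$k$-labeling* of $s+1,\dots,t$ uses the labels $\mathsf F,\mathsf R,\mathsf A$ on $T_k$, the labels $\mathsf R,*$ on $[m]\setminus T_k$, and $\mathsf{End}$ on $m+1$. Its *values from $(s,x)$* are
$$z_v=x-\sum_{s<i<v,\ i\text{ labeled }\mathsf F}a_i\qquad(s\le v\le t),$$
and its *spending* is $x-z_t$. It is a *$k$-run from $(s,x)$* if:

- **(R1)** $(v,z_v)$ is $k$-safe for every check $v<t$;
- **(R2)** $t$ is a check, and either $(t,z_t)$ is $k$-open, or $t=m+1$ and $(t,z_t)$ is $k$-safe.

The run is *open* in the first case of (R2) and *closed* in the second. Note that no $k$-run from $(s,x)$ is a proper prefix of another.

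Let $\mathrm{Open}_k(s,x;t,y)$ be the total weight of the open $k$-runs from $(s,x)$ that end at $t$ and spend $y$. We store this entry only if such a run exists. Let $\mathrm{Closed}_k(s,x)$ be the total weight of the closed $k$-runs from $(s,x)$. By Observation 2,
$$Z=\mathrm{Closed}_m(0,B).$$

We compute these tables for only a few starts. Put $a_0=B$ and $\mathcal S_m=\{(0,B)\}$. For $k<m$, put
$$\mathcal S_k=\{(s,x):\ 0\le s\le m,\ \ b_{k+1}\text{ divides }x,\ \ |x-a_s|\le2W_k\}.$$
Since $W_k\le2mb_{k+1}$, we have $|\mathcal S_k|=O(m^2)$. A $0$-run consists of placeholders followed by one check, and all its values equal $x$. The tables of level $0$ can therefore be filled directly.

**Decomposing a run.** Fix $k\ge1$ and $(s,x)\in\mathcal S_k$. Write $u=u_k$ and $b=b_k$, and let $\lceil z\rceil_b$ be the least multiple of $b$ that is at least $z$.

Let $\rho$ be a $k$-labeling of $s+1,\dots,t$ with values $z_v$ from $(s,x)$. Let $\rho^*$ be the $(k-1)$-labeling obtained by replacing a label $\mathsf F$ or $\mathsf A$ at $u$, if there is one, by $*$. A *cutting* of $\rho$ is a sequence $s=v_0<v_1<\dots<v_\ell=t$ such that:

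- **(C1)** for each $j\in[\ell]$, the restriction of $\rho^*$ to $v_{j-1}+1,\dots,v_j$ is a $(k-1)$-run from $(v_{j-1},\lceil z_{v_{j-1}}\rceil_b)$;
- **(C2)** $(v_j,z_{v_j})$ is $k$-safe for $0<j<\ell$.

We call the runs in (C1) the *pieces*. Each piece is started by rounding the exact value $z_{v_{j-1}}$, so rounding errors do not accumulate from piece to piece.

**Lemma 2.** *Every $k$-labeling has at most one cutting. It is a $k$-run from $(s,x)$ if and only if it satisfies (R2) and has a cutting.*

*Proof.* No run is a proper prefix of another run from the same start. Hence $v_{j-1}$ determines $v_j$, which gives uniqueness.

Let $i$ be either $s$ or a check of $\rho$, and evaluate the part of $\rho^*$ after $i$ from $(i,\lceil z_i\rceil_b)$. Its value at $v>i$ is
$$z'_v=z_v+(\lceil z_i\rceil_b-z_i)+h,$$
where $h=b$ if $i<u<v$ and $\rho$ labels $u$ by $\mathsf F$, and $h=0$ otherwise. Consequently,
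$$z_v\le z'_v<z_v+2b.\tag{1}$$

Suppose that $\rho$ satisfies (R2) and has a cutting. Then $z_t\ge0$, so all values of $\rho$ are nonnegative. A check strictly inside a piece is $(k-1)$-safe in that piece. By (1) and Lemma 1(2), it is $k$-safe in $\rho$. The other checks before $t$ are covered by (C2), so (R1) holds.

Conversely, let $\rho$ be a $k$-run, and suppose that $v_{j-1}<t$ has been chosen. Evaluate $\rho^*$ as above with $i=v_{j-1}$. All checks of $\rho$ are $k$-admissible. By (1) and Lemma 1(1), the pair $(v,z'_v)$ is therefore $(k-1)$-admissible for every check $v>i$.

If some such pair is $(k-1)$-open, let $v_j$ be the first position where this happens. This gives an open piece. Otherwise all these pairs are $(k-1)$-safe. Then $(t,z_t)$ is $k$-safe by Lemma 1(2), and (R2) forces $t=m+1$. Taking $v_j=t$ gives a closed piece. Repeating this step yields (C1), and (C2) follows from (R1). ∎

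**The recurrence.** We build the cuttings from left to right. For $s<v\le m$, let $\Phi(v,y)$ be the total weight of the $k$-labelings of $s+1,\dots,v$ that have a cutting, spend $y$, and have $(v,x-y)$ $k$-safe. Again, we store only entries for which such a labeling exists. The empty labeling gives $\Phi(s,0)=1$.

Consider a piece on $v+1,\dots,t$. If $v<u<t$, then $u$ carries $*$, because a check at $u$ is never $(k-1)$-safe. In this case there are two *options* $(h,\omega)$, namely $(b,w_u(\mathsf F))$ and $(0,w_u(\mathsf A))$, which give the extra spending and the extra weight. Otherwise $u$ lies outside the piece or is its final check, and the only option is $(0,1)$.

We process $v=s,\dots,m$ in increasing order. For each stored $\Phi(v,y)$, put $x'=\lceil x-y\rceil_b$ and perform two steps.

1. For each stored $\mathrm{Open}_{k-1}(v,x';t,y')$ and each option $(h,\omega)$, put $y''=y+y'+h$ and form the product
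$$\Phi(v,y)\cdot\mathrm{Open}_{k-1}(v,x';t,y')\cdot\omega.$$
If $(t,x-y'')$ is $k$-open, add the product to $\mathrm{Open}_k(s,x;t,y'')$. If the pair is $k$-safe, add the product to $\Phi(t,y'')$ when $t\le m$, and to $\mathrm{Closed}_k(s,x)$ when $t=m+1$. Otherwise discard it.

2. For each option $(h,\omega)$ with $t=m+1$, add $\Phi(v,y)\cdot\mathrm{Closed}_{k-1}(v,x')\cdot\omega$ to $\mathrm{Closed}_k(s,x)$.

Step 2 does not need to know how much the last piece spends. By (1) and Lemma 1(2), its final check is always $k$-safe.

A labeling with a cutting splits uniquely into a labeling counted by $\Phi$, a last piece, and an option. Conversely, every such triple gives a labeling with a cutting. Induction on $v$ shows that $\Phi$ is computed correctly. By Lemma 2, each $k$-run from $(s,x)$ contributes its weight exactly once to the correct table, and nothing else contributes.

**The required starts are available.** We must show that $(v,x')\in\mathcal S_{k-1}$. By definition, $b$ divides $x'$. If $v=s$, then $|x'-a_s|\le2W_k+b\le2W_{k-1}$.

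If $v>s$, the preceding piece ends in a $(k-1)$-open pair $(v,z')$ with $v\le m$. Every such pair satisfies
$$a_v-b\le z'<a_v+W_{k-1}.\tag{2}$$
Indeed, $z'\ge a_v$ if $v\in T_{k-1}$, and otherwise $z'\ge0\ge a_v-b$. Combining (1) and (2) gives
$$a_v-3b<x-y<a_v+W_{k-1}.\tag{3}$$
Hence $a_v-3b<x'<a_v+W_{k-1}+b$. Since $W_{k-1}\ge2b$, we obtain $|x'-a_v|\le2W_{k-1}$.

**Running time.** Fix $k$, $(s,x)$, $v$, and $t$. By (3), the stored values of $y$ lie in an interval of length $O(mb)$. For each $x'$, so do the stored values of $y'$. This follows from (2) if $t\le m$, and from the definition of an open pair if $t=m+1$.

Both $y$ and $y'$ are subset sums of $T_k$, so each takes $O(mK)$ values. We thus use $O(m^2K^2)$ operations. There are $m$ levels, $O(m^2)$ starts per level, and $O(m^2)$ pairs $(v,t)$, which gives $O(m^7K^2)$ operations in total. All indices have polynomial bit length, so keeping the tables in search trees adds a polynomial factor. ∎

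For integer weights, the quadratic step above is a convolution. This gives a linear dependence on the precision.

**Theorem 2.** *For GreedyAV and GreedyCost, if all label weights are nonnegative integers of at most $\lambda$ bits, with ordinary addition and multiplication, then $Z$ can be computed in time $M\cdot(|\mathcal I|+\lambda)^{O(1)}$.*

*Proof.* Fix $k$, $(s,x)$, $v$, $t$, and one of the $O(m)$ possible values of $x'$. For a given option, the destination of a product in Step 1 depends only on $y+y'$. It therefore suffices to convolve $\Phi(v,\cdot)$, restricted to those $y$ with $\lceil x-y\rceil_b=x'$, with $\mathrm{Open}_{k-1}(v,x';t,\cdot)$.

The indices of each sequence are multiples of $g_k$ in an interval of length $O(mb_k)$. After shifting and dividing by $g_k$, we have to multiply two polynomials of degree $O(mM)$. Each input coefficient is the total weight of at most $3^m$ labelings, so it has $O(m(\lambda+1))$ bits.

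We pack the polynomials into integers and use fast integer multiplication [13]. As $\log M\le|\mathcal I|$, this takes time $M\cdot(|\mathcal I|+\lambda)^{O(1)}$. There are polynomially many convolutions. Distributing their coefficients and performing Step 2 fit within the same bound. ∎

The control problems now follow by choosing the weights.

**Corollary 1.** *For GreedyAV and GreedyCost, and for each of the four control problems:*

1. *In time $\min\{M,K^2\}\cdot|\mathcal I|^{O(1)}$, we can count the successful control sets of every size and find a smallest one, if any exists.*
2. *The weighted version, with weights in binary, can be solved in time $K^2\cdot|\mathcal I|^{O(1)}$.*

*The same bounds hold if the goal is to have one given set of projects funded and another rejected.*

*Proof.* Give the semiring zero to every forbidden label. These are the labels that contradict the goal and the label $\mathsf A$ on projects that must be present. The *action labels* are the permitted labels $\mathsf A$ in the case of deletion, and the permitted labels $\mathsf F,\mathsf R$ of spoilers in the case of addition. All remaining labels get the semiring unit.

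For (1), work over the nonnegative integers and give each action label the weight $\xi=2^{m+1}$. Then $Z=\sum_i N_i\xi^i$, where $N_i\le2^m$ is the number of successful sets of size $i$. The numbers $N_i$ are thus the base-$\xi$ digits of $Z$. We run the algorithms of Theorems 1 and 2 in parallel.

For (2), apply Theorem 1 over the $(\min,+)$ semiring, giving each action label the weight of its project. In both cases, we recover an optimal set by fixing the presence of the projects one at a time. ∎

Together with Observation 1, this proves the upper bounds in Table 1. It also covers the measures of [8] mentioned in the introduction. The probability that $p$ is funded after deleting $r$ uniformly random competitors is $N_r/\binom{m-1}{r}$, and we can condition on the deletion of a given rival by forbidding its other labels. The cheapest successful deletion set is found by using the costs as weights.

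## 4 Lower Bounds

We first transfer hardness from Subset Sum, which asks whether some of the positive integers $s_1,\dots,s_N$ add up to a target $\tau$. We may assume that $s_i\le\tau<\sum_j s_j$ for all $i$.

**Lemma 3.** *Let $L$ be the least power of ten exceeding $\sum_i s_i$. For both rules, Subset Sum reduces in polynomial time to each of the four control problems with $2N+2$ projects, at most three voters, and costs in $\{s_1,\dots,s_N,1,L,L+1\}$.*

*Proof.* We create an item-project of cost $s_i$ for each $i$, together with $N+1$ guard-projects and $p$. Put $B=L+\tau$ and $r=N$. In the addition problems, the item-projects are the spoilers. In every variant, any set of item-projects can be made present, and at least one guard is always present.

The scores below make both rules process the items first, then the guards, and then $p$. If the present items cost $\sigma$ in total, they are all funded and leave $z=L+\tau-\sigma$, where $0<z<2L$.

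For constructive control, the guards cost $L+1$ and $p$ costs $L$. Items, guards, and $p$ have scores $3$, $2$, and $1$. If $z>L$, a guard is funded and leaves less than $L$. If $z\le L$, no guard is funded. Hence $p$ is funded exactly when $z=L$.

For destructive control, the guards cost $L$ and $p$ costs $1$. The scores are $2$, $1$, and $0$. The guards leave $z\bmod L$, so $p$ is rejected exactly when $z=L$.

In both cases, control succeeds exactly when $\sigma=\tau$. ∎

**Theorem 3.** *Assume the Strong Exponential Time Hypothesis (SETH), and let $0<\epsilon<1$. Under either rule, none of the four control problems can be solved in time $M^{1-\epsilon}\cdot|\mathcal I|^{O(1)}$. Nor can any of them be solved in time $(10-\epsilon)^d\cdot|\mathcal I|^{O(1)}$, where $d$ is the largest number of significant digits in a cost.*

*Proof.* Abboud *et al.* [1] proved that, under SETH, for every $\eta>0$ there is a $\gamma>0$ such that Subset Sum cannot be solved in time $O(\tau^{1-\eta}2^{\gamma N})$.

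The costs in Lemma 3 are at most $10N\tau+1$, so both $M$ and $10^d$ are $O(N\tau)$. Either algorithm would therefore solve Subset Sum in time $\tau^{1-2\eta}(N+\log\tau)^{O(1)}$ for some fixed $\eta>0$. This is $O(\tau^{1-\eta}2^{\gamma N})$ for every $\gamma>0$, a contradiction. ∎

One could instead call a number round if it has few nonzero digits, wherever they stand. Under this weaker notion, tractability ends at one digit.

**Theorem 4.** *For both rules, the four control problems are in P if every cost has one nonzero decimal digit. They are NP-complete if every cost has at most two nonzero decimal digits, even with three voters.*

*Proof.* The first claim follows from Corollary 1, as $M\le9$. Membership in NP is clear.

For hardness, we use Restricted Exact Cover by 3-Sets, which is NP-complete [9]. We are given 3-element sets $S_1,\dots,S_{3N}\subseteq[3N]$, with each element in exactly three sets, and we ask whether some of them partition $[3N]$. For each $j$, create the number $3\cdot10^{3N+j}$ and the three numbers $10^{3N+j}+10^i$ for $i\in S_j$. The target is
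$$\tau=\sum_{i=1}^{3N}10^i+\sum_{j=1}^{3N}3\cdot10^{3N+j}.$$

No carries occur in any subset sum. To match digit $3N+j$, a subset must take either the first number of $S_j$ alone or exactly the other three. It matches the lower digits precisely when the sets of the second kind form an exact cover. We now apply Lemma 3, whose additional costs also have at most two nonzero digits. ∎

Our last result is unconditional, and it explains why Section 3 works with intervals of positions. Let $Q'$ be a set of spoilers. Two subsets $X,X'\subseteq Q'$ are *distinguishable* if there is a set $Y\subseteq Q\setminus Q'$ such that exactly one of the additions $X\cup Y$ and $X'\cup Y$ gets $p$ funded. An OBDD that reads $Q'$ first must reach different nodes on distinguishable subsets.

**Theorem 5.** *For every $N\ge2$, there is a GreedyAV election with $m=O(N^2)$ projects, including spoilers, whose costs are powers of two and which has the following property. Every ordering of the spoilers has a prefix with $2^{N-1}$ pairwise distinguishable subsets. In particular, every OBDD for the additions that get $p$ funded has size $2^{\Omega(\sqrt m)}$.*

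*Proof.* Put $D=2^N-1$, $G_i=2^{3N-i}$, and $B=G_0-1$. Note that $ND<G_N/2$. The projects form $N$ blocks. Block $i$ contains, in this order:

- filler projects whose costs are the powers of two in the binary expansion of $G_i-D$;
- two spoilers $q^+_{i,j}$ and $q^-_{i,j}$ of cost $2^j$ for each $j=0,\dots,N-1$;
- a guard of cost $G_i$.

After the blocks come fillers given by the binary expansion of $G_N/2-1$, and then $p$, of cost $G_N/2$. We enforce this order by strictly decreasing scores.

For a given addition, let $\delta_i$ be the cost of the spoilers added in blocks $1,\dots,i$, minus $iD$. Then $|\delta_i|\le ND$. If all earlier guards were rejected, all fillers and added spoilers before guard $i$ are funded, and the budget at this guard is $G_i-1-\delta_i\ge0$.

If $\delta_i<0$, the guard is funded and leaves less than $G_N/2$, so $p$ is rejected. If all guards are rejected, $p$ is reached with budget $G_N/2-\delta_N$. Therefore,
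$$p\text{ is funded}\iff\delta_1,\dots,\delta_{N-1}\ge0\ \text{ and }\ \delta_N=0.\tag{4}$$

Start from the addition consisting of all $q^-_{i,j}$, for which every $\delta_i$ is zero. *Flipping* a spoiler changes whether it is added. Flipping $q^+_{i,j}$ raises $\delta_i,\dots,\delta_N$ by $2^j$, and flipping $q^-_{i,j}$ lowers them by $2^j$. Call the spoilers of cost $2^j$ *row $j$*. Given an ordering of the spoilers, let $Q'$ be the shortest prefix that contains a whole row.

*Case 1: some row is disjoint from $Q'$.* Take this row and the row contained in $Q'$, and name them $j$ and $j'$ so that $j>j'$. For $I,J\subseteq[N-1]$, flip $q^+_{i,j}$ and $q^-_{i+1,j}$ for all $i\in I$, and flip $q^-_{i,j'}$ and $q^+_{i+1,j'}$ for all $i\in J$. Then
$$\delta_i=2^j\,\mathbf 1[i\in I]-2^{j'}\,\mathbf 1[i\in J].$$
By (4), $p$ is funded exactly when $J\subseteq I$. Any two choices of $I$ are distinguished by some $J$, and any two choices of $J$ by some $I$. One of $I,J$ governs the flips inside $Q'$ and the other those outside, so we obtain $2^{N-1}$ pairwise distinguishable subsets.

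*Case 2: each of the other $N-1$ rows has spoilers both inside and outside $Q'$.* Within row $j$, join $q^+_{i,j}$ to $q^-_{i',j}$ whenever $i\le i'$. This graph is connected, so in each of these rows we can choose an edge with exactly one end in $Q'$.

For sets $I,J$ of these rows, flip the end inside $Q'$ in the rows of $I$, and the end outside $Q'$ in the rows of $J$. If $I=J$, the conditions in (4) hold. If $I\ne J$, then $\delta_N$ is a nonempty signed sum of distinct powers of two, so it is nonzero. Hence the $2^{N-1}$ choices of $I$ are pairwise distinguishable. ∎

## 5 Conclusions

Under GreedyAV and GreedyCost, large and widely varying costs do not by themselves make candidate control hard. The problems are fixed-parameter tractable in the number of significant digits, and for the unweighted problems our dependence on this parameter is optimal under SETH. Unless P = NP, there is no analogous result for Phragmén's rule or the Method of Equal Shares, since control under these rules is NP-complete already for unit costs [8].

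Two questions remain. First, the polynomial factor in our running time is large, so the dynamic program of [8] remains preferable when the costs span only a few orders of magnitude. It would be useful to reduce this factor. Second, for binary-encoded weights our algorithm is quadratic in the precision, whereas the lower bound is linear. We do not know which of the two is tight.

## References

1. Abboud, A., Bringmann, K., Hermelin, D., Shabtay, D.: SETH-based lower bounds for Subset Sum and Bicriteria Path. ACM Transactions on Algorithms 18(1) (2022)
2. Abío, I., Nieuwenhuis, R., Oliveras, A., Rodríguez-Carbonell, E., Mayer-Eichberger, V.: A new look at BDDs for pseudo-Boolean constraints. Journal of Artificial Intelligence Research 45, 443–480 (2012)
3. Bartholdi III, J.J., Tovey, C.A., Trick, M.A.: How hard is it to control an election? Mathematical and Computer Modelling 16(8–9), 27–40 (1992)
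4. Baumeister, D., Boes, L., Hillebrand, J.: Complexity of manipulative interference in participatory budgeting. In: ADT '21 (2021)
5. Boehmer, N., Faliszewski, P., Janeczko, Ł., Kaczmarczyk, A.: Robustness of participatory budgeting outcomes: Complexity and experiments. In: SAGT '23, pp. 161–178 (2023)
6. Bryant, R.E.: On the complexity of VLSI implementations and graph representations of Boolean functions with application to integer multiplication. IEEE Transactions on Computers 40(2), 205–213 (1991)
7. Coffman Jr., E.G., Garey, M.R., Johnson, D.S.: Bin packing with divisible item sizes. Journal of Complexity 3(4), 406–428 (1987)
8. Faliszewski, P., Janeczko, Ł., Knop, D., Pokorný, J., Schierreich, Š., Słuszniak, M., Sornat, K.: Participatory budgeting project strength via candidate control. In: IJCAI '25, pp. 3821–3829 (2025). Full version: arXiv:2601.16511
9. Gonzalez, T.F.: Clustering to minimize the maximum intercluster distance. Theoretical Computer Science 38, 293–306 (1985)
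10. Hemaspaandra, E., Hemaspaandra, L.A., Rothe, J.: Anyone but him: The complexity of precluding an alternative. Artificial Intelligence 171(5–6), 255–285 (2007)
11. Nagatsuka, N., Sakai, M., Zankl, H., Kusakari, K.: Size complexity of BDD construction of pseudo-Boolean constraints in binary/mixed-radix base form. In: JSAI '14 (2014)
12. Schierreich, Š., Sornat, K.: Algorithms for candidate control in greedy participatory budgeting rules. arXiv:2607.25723 (2026)
13. Schönhage, A., Strassen, V.: Schnelle Multiplikation großer Zahlen. Computing 7, 281–292 (1971)
14. Talmon, N., Faliszewski, P.: A framework for approval-based budgeting methods. In: AAAI '19, pp. 2181–2188 (2019)
15. Verhaegh, W.F.J., Aarts, E.H.L.: A polynomial-time algorithm for knapsack with divisible item sizes. Information Processing Letters 62(4), 217–221 (1997)
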